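# Prox-regularization of polygonal contact problems without hinges: convergence with no regularity or refinement-rate conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study plane contact problems for finitely many polygonal elastic bodies with unilateral constraints and given friction, whose solutions may differ by rigid motions. A hinge is a contact point at which all solutions touch and about which they can turn. If there is no hinge, the finite element iterates of prox-regularization on the kernel or in $L_2$, computed with summable errors, converge strongly to a solution. The elastic moduli may be merely measurable, and the shape-regular meshes may be refined arbitrarily slowly.

For a class of frictionless problems containing every two-body problem with non-zero contact pressure, the error after $k$ exact steps is bounded by the approximation error times a logarithm, plus $C\exp(-c\sqrt k)$. The power $\sqrt k$ is optimal in this class. Finally, hinges cannot be admitted: no deterministic method which uses finitely many element integrals and point values of the moduli per step converges for all two-body problems.

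*Keywords*: prox-regularization, weakly coercive variational inequalities, contact problems, finite element methods, rate of convergence

*MSC 2020*: 65K15, 65J20, 65N30, 74M15

## 1. Introduction

Stable methods for ill-posed variational inequalities traditionally coordinate regularization with discretization. This principle appears in Mosco [14] and, for the proximal point algorithm of Rockafellar [15], in Lemaire [11]. Kaplan/Tichatschke [10] adapted it to weakly coercive problems by regularizing only on the kernel of the operator, or in a weaker norm. Their applications are a two-body contact problem and a problem with given friction.

In both applications they prove strong convergence under three requirements:

- a solution belongs to $H^2$;
- the square roots of the mesh sizes are summable;
- the iteration on each mesh is stopped by a threshold computed from a bound for the unknown solution.

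They point out that the first requirement is hard to verify. They obtain no rate of convergence.

Conditions of this kind are natural in an abstract theory. Each change of the mesh may push the iterate along the optimal set, where nothing pushes it back. We ask whether this drift really occurs in contact problems, and how fast the iterates converge when it does not. For solvable plane problems with polygonal bodies the answers are as follows.

1. If there is no hinge (Definition 3.4), all three requirements can be dropped, both for regularization on the kernel and for weak regularization (Theorem 4.1). This covers the friction problem of [10] on any polygon, and the polygonal two-body problem whenever the contact pressure is not zero.

2. For frictionless problems satisfying Assumption 3.6, the distance to the limit can be estimated in the full norm (Theorem 5.2). For a two-body problem of this kind with Lipschitz moduli and an $H^2$ solution, exact steps and non-increasing mesh sizes $h_k\le1/2$ give
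$$\|u^k-u^\star\|_{H^1}\le C\big(h_n|\ln h_n|+e^{-c\sqrt{k-n}}\big),\qquad k>n.$$
Under Assumption 3.6 the square root cannot be improved (Theorem 5.4).

3. At a hinge the drift does occur. Neither faster refinement nor any other deterministic algorithm working with the same discrete data can prevent it (Theorem 6.1).

Convergence results for unregularized finite element approximations are given in Hlaváček et al. [8] and Gwinner [7]. For error estimates see Spann [16] and de Diego/Farrell/Hewitt [4]; the latter control the rigid component for a kernel of dimension at most one. For the undiscretized proximal algorithm, Güler [6] gives the rate $O(1/k)$ for the values, and Luque [12] derives rates for the iterates from assumed growth conditions. Here the growth condition is proved for the contact problem.

We use three classical ideas: the hole-filling technique of Widman [17], a logarithmic inequality of the type of Brezis/Gallouet [3], and the observation of Moreau [13] that a sequence approaching every point of a ball must converge. They are joined by the fact that finite element spaces contain the rigid motions. Once the discrete displacements are uniformly accurate, the discrete problems are *exactly* flat along a fixed piece of the optimal set.

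## 2. A general scheme

Let $V$ and $H$ be Hilbert spaces with norms $\|\cdot\|_1$ and $\|\cdot\|_0$, with $V$ continuously embedded in $H$. Consider the problem
$$\min\{J(v):v\in K\},\qquad J(v)=\tfrac12a(v,v)+j(v)-\ell(v),\tag{2.1}$$
with optimal set $U^\star$ and optimal value $J^\star$.

**Assumption 2.1.**

(i) The bilinear form $a$ is continuous and symmetric. Its kernel $\mathcal R$ is finite dimensional, and $a(v,v)\ge\beta\operatorname{dist}_V(v,\mathcal R)^2$ with $\beta>0$.

(ii) The functional $j$ is convex and continuous, $\ell\in V'$, $K$ is closed and convex, and $U^\star\ne\emptyset$.

(iii) $\mathcal P$ is an orthoprojector in $H$ whose range contains $\mathcal R$. The sets $K_k\subset K$ are non-empty, closed and convex.

For $u\in U^\star$ and $v\in K$ we have $J(v)-J^\star\ge\frac12a(v-u,v-u)$. Hence
$$L=\operatorname{span}(U^\star-U^\star)\subset\mathcal R.$$
We denote by $\mathcal Q$ the orthoprojector of $H$ onto $L$, and fix a point $u^\circ$ in the relative interior of $U^\star$.

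### 2.1. The method

Since $a(v,v)+\|\mathcal Pv\|_0^2$ is equivalent to $\|v\|_1^2$, the points
$$S_kz=\arg\min\{J(v)+\|\mathcal P(v-z)\|_0^2:\ v\in K_k\}$$
are well defined. Starting with any $u^0\in V$, we choose $u^k$ such that
$$\|u^k-S_ku^{k-1}\|_1\le\varepsilon_k,\qquad\sum_k\varepsilon_k<\infty.\tag{2.2}$$
The sequence is called *exact* if all $\varepsilon_k=0$. Consecutive sets $K_k$ may coincide. Thus multi-step methods are included, with any finite number of steps on each mesh.

For $u\in U^\star$ put
$$\varphi_k(u)^2=\inf_{v\in K_k}\big\{J(v)-J^\star+2\|v-u\|_0^2\big\}.$$

**Lemma 2.2.** *Let Assumption 2.1 hold.*

(i) *The exact sequence which starts from $u^n$ at index $n$ stays within $C\sum_{l>n}\varepsilon_l$ of $\{u^k\}_{k\ge n}$ in $V$.*

(ii) *For an exact sequence and every $u\in U^\star$,*
$$\|\mathcal P(u^k-u)\|_0^2+e_k^2\le\|\mathcal P(u^{k-1}-u)\|_0^2+\varphi_k(u)^2,\tag{2.3}$$
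*where $e_k^2=J(u^k)-J^\star+\frac12\|\mathcal P(u^k-u^{k-1})\|_0^2$.*

*Proof.* Let $w=S_kz-S_kz'$. Adding the two optimality conditions gives
$$a(w,w)+2\|\mathcal Pw\|_0^2\le2(\mathcal Pw,\mathcal P(z-z'))_0 .$$
So $S_k$ is non-expansive in the seminorm $\|\mathcal P\cdot\|_0$, and $\|w\|_1\le C\|\mathcal P(z-z')\|_0$. This proves (i).

For an exact sequence and $v\in K_k$, optimality gives
$$J(u^k)+\|\mathcal P(u^k-u^{k-1})\|_0^2+\|\mathcal P(u^k-v)\|_0^2\le J(v)+\|\mathcal P(u^{k-1}-v)\|_0^2.\tag{2.4}$$
Replacing $v$ by $u$ in the two distances adds the term $2(v-u,\mathcal P(u^k-u^{k-1}))_0$ on the right. It is at most $2\|v-u\|_0^2+\frac12\|\mathcal P(u^k-u^{k-1})\|_0^2$, and (2.3) follows. □

### 2.2. Convergence without summable approximation errors

**Assumption 2.3.**

(i) $\varphi_k(u^\circ)\to0$.

(ii) If $v_n\in K$ and $J(v_n)\to J^\star$, then $(I-\mathcal Q)(v_n-u^\circ)\to0$ in $V$.

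(iii) There are $\eta,r>0$ and $k_0$ with the following property. Let $k\ge k_0$, $\|(\mathcal P-\mathcal Q)(z-u^\circ)\|_0^2\le\eta$, $t\in L$ and $\|t\|_0\le r$. Then $J+\|(\mathcal P-\mathcal Q)(\cdot-z)\|_0^2$ has a minimizer $v$ on $K_k$ with $\mathcal Q(v-u^\circ)=t$.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.3, every sequence (2.2) converges in $V$ to an element of $U^\star$.*

*Proof.* By Lemma 2.2(i) it suffices to treat exact sequences. Put
$$t_k=\mathcal Q(u^k-u^\circ),\qquad a_k=\|t_k\|_0^2,\qquad b_k=\|(\mathcal P-\mathcal Q)(u^k-u^\circ)\|_0^2.$$
Then (2.3) reads
$$a_k+b_k+e_k^2\le a_{k-1}+b_{k-1}+\varphi_k(u^\circ)^2.\tag{2.5}$$
If $k\ge k_0$ and $b_{k-1}\le\eta$, we insert the minimizer from (iii), with $z=u^{k-1}$, into (2.4). This yields
$$\|t_k-t\|_0\le\|t_{k-1}-t\|_0\qquad(t\in L,\ \|t\|_0\le r).\tag{2.6}$$
By (ii) and the definition of $e_k$, for each $\tau>0$ there is $\mu(\tau)>0$ such that $\max\{b_{k-1},b_k\}\ge\tau$ implies $e_k^2\ge2\mu(\tau)$.

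Fix $0<\tau\le\min\{\eta,\mu(\eta)\}$ and set $W_k=a_k+\max\{b_k,\tau\}$. For large $k$ we have $\varphi_k(u^\circ)^2\le\min\{\mu(\tau),\mu(\eta)\}$, and there are three cases.

- If $b_k\ge\tau$, then (2.5) gives $W_k\le W_{k-1}-\mu(\tau)$.
- If $b_k<\tau$ and $b_{k-1}\le\eta$, then (2.6) with $t=0$ gives $W_k\le W_{k-1}$.
- If $b_k<\tau$ and $b_{k-1}>\eta$, then (2.5) gives $W_k\le W_{k-1}-\mu(\eta)+\tau\le W_{k-1}$.

The first case therefore occurs only finitely often. Since $\tau$ is arbitrarily small, $b_k\to0$.

Now (2.6) holds for all large $k$, so $\|t_k-t\|_0$ converges for every $t$ in a ball of $L$. Hence $(t_k,t)_0$ converges for these $t$, and $\{t_k\}$ converges. From (2.5) we get $e_k\to0$. By (ii), $u^k\to u^\circ+\lim t_k$ in $V$, and the limit is optimal. □

## 3. Plane contact problems

### 3.1. Variational formulation

Let $\Omega_1,\dots,\Omega_N\subset\mathbb R^2$ be disjoint bounded polygonal Lipschitz domains with union $\Omega$, and let $H=[L_2(\Omega)]^2$. We are given finitely many closed straight segments $\Gamma_i$ and unit vectors $n_i$, $i\in I_0\cup I_u\cup I_f$. Each segment is assigned to the boundary of one body or to the common boundary of two. Accordingly $[v]$ denotes the trace of $v$ or the difference of its two traces, and
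$$\gamma_iv=[v]\cdot n_i\quad\text{on }\Gamma_i.$$
The vector $n_i$ is normal to $\Gamma_i$ for $i\in I_u$ and tangential for $i\in I_f$. A segment with index in $I_u$ meets the other segments with indices in $I_0\cup I_u$ at most in its end points. We put
$$V=\Big\{v\in\prod_m[H^1(\Omega_m)]^2:\ \gamma_iv=0,\ i\in I_0\Big\},\qquad K=\{v\in V:\ \gamma_iv\le0,\ i\in I_u\},$$
$$a(u,v)=\int_\Omega A\varepsilon(u):\varepsilon(v)\,dx,\qquad j(v)=\sum_{i\in I_f}\int_{\Gamma_i}g_i|\gamma_iv|\,ds.$$
Here $\varepsilon(v)$ is the linearized strain. The tensor $A$ is symmetric, measurable, bounded and uniformly positive definite, and $0\le g_i\in L_\infty(\Gamma_i)$. The functional $\ell$ is given by square integrable volume and boundary forces.

The kernel $\mathcal R$ consists of the elements of $V$ which are rigid motions on each body. Assumption 2.1(i) is Korn's inequality. For $\rho\in\mathcal R$ the function $\gamma_i\rho$ is affine, and for $i\in I_f$ it is constant.

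The *two-body problem* of [10] has $N=2$ and $I_f=\emptyset$. The body $\Omega_1$ is clamped on a part of its boundary, and the unilateral segments form the common boundary. The *friction problem* of [10] has $N=1$ and $I_0=I_u=\emptyset$. Both regularization on the kernel and weak regularization, as defined there, satisfy the condition on $\mathcal P$ in Assumption 2.1.

### 3.2. Finite element approximation

Let $\mathcal T_k$ be conforming triangulations of the bodies which match on common segments and have the end points of all $\Gamma_i$ as nodes. Let $K_k$ consist of the piecewise affine elements of $K$. We write $h_T$ for the diameter of a triangle, $h_k=\max_{T\in\mathcal T_k}h_T$, and $\Pi_k$ for nodal interpolation.

**Assumption 3.1.** We have $h_k\to0$, and the angles of all triangles are bounded away from zero. For some $\kappa\ge1$,
$$h_T\le\kappa\big(h_{T'}+\operatorname{dist}(T,T')\big)\qquad(T,T'\in\mathcal T_k,\ k\ge1).$$

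This admits the quasi-uniform meshes of [10] as well as graded ones. The meshes need not be nested.

Let $Z$ be any finite set containing the corners of the bodies and the end points of the segments. Note that $K$ is stable under multiplication by non-negative Lipschitz functions on $\mathbb R^2$.

**Lemma 3.2.** *The elements of $K$ which are smooth on each $\overline\Omega_m$ and vanish near $Z$ are dense in $K$. Consequently $\varphi_k(u)\to0$ for all $u\in U^\star$.*

*Proof.* Take a point of $Z$ as the origin. Let $\chi_\epsilon$ vanish for $|x|\le\epsilon^2$, equal 1 for $|x|\ge\epsilon$, and be affine in $\ln|x|$ in between. Then $|\nabla\chi_\epsilon|\le2/(|x|\,|\ln|x||)$. By the planar Hardy inequality, $v/(|x|\ln|x|)$ is square integrable near 0 for $v\in H^1$. Hence $\chi_\epsilon v\to v$, and we may assume that $v\in K$ vanishes near $Z$.

By a partition of unity we may also assume that $v$ is supported in a disc which lies inside a body or is cut by a single boundary line. In the first case we mollify. In the second we mollify along the line, which preserves the constraints and makes the traces smooth. After subtracting a smooth function with these traces, we approximate the remainder by test functions in the bodies.

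Finally, $\Pi_kv\in K_k$ and $\Pi_kv\to v$ for smooth $v\in K$. □

**Lemma 3.3.** *Let $u$ minimize $J-(f,\cdot)_0$ on $K$ or on some $K_k$, and let $\|u\|_1+\|f\|_0\le M$. Then $\|u\|_{C^{0,\alpha}(\overline\Omega_m)}\le C$ for all $m$. The constants $\alpha>0$ and $C$ depend only on $M$, the geometry, the bounds on the data and the constants in Assumption 3.1.*

*Proof.* We treat $K_k$; for $K$, omit the interpolation and put $h_x=0$ below. Let $B_r$ be the disc of radius $r$ about $x\in\overline\Omega$, and $E(r)=\int_{B_r\cap\Omega}|\nabla u|^2$. Call a disc *conical* if, inside it, all bodies and segments coincide with cones with vertex $x$. Up to translation and scaling, there are finitely many conical configurations.

Let $h_x$ be the diameter of a triangle containing $x$, and $q=2\kappa+1$. If $r\ge h_x$, every triangle meeting $B_r$ lies in $B_{qr}$.

Suppose that $r\ge h_x$ is small and $B_{q^3r}$ is conical. Put $G=B_{q^3r}\setminus B_r$ and $D^2=E(q^3r)-E(r)$. On each body meeting the disc, let $\bar u$ be the mean of $u$ over its intersection with $G$. By the trace and Poincaré inequalities, these constants violate the constraints present in the disc by at most $CD$.

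Hoffman's lemma [9] bounds the distance to the solution set of a consistent finite system of linear inequalities by a multiple of the largest violation. We can therefore change $\bar u$ by at most $CD$ so that it satisfies these constraints. We still have $\|u-\bar u\|_{L_2(G\cap\Omega)}\le CrD$.

Choose $0\le\chi\le1$ with $\chi=1$ on $B_{qr}$, $\chi=0$ outside $B_{q^2r}$ and $|\nabla\chi|\le C/r$. Put $w=\Pi_k(\chi(u-\bar u))$. The nodal values of $u-w$ are convex combinations of admissible values, so $u-w\in K_k$. On triangles meeting $B_r$ we have $w=u-\bar u$, and all other triangles on which $w\ne0$ lie in $G$. Stability of the interpolation gives $\|\nabla w\|_{L_2(G\cap\Omega)}\le CD$.

Since $w$ vanishes outside $B_{q^3r}$,
$$\|w\|_0\le Cr\|\nabla w\|_0,\qquad\|w\|_{L_2(\partial\Omega_m)}\le Cr^{1/2}\|\nabla w\|_0.$$
The variational inequality tested with $u-w$ yields
$$a(u,w)\le\ell(w)+(f,w)_0+j(w)\le Cr^{1/2}\|\nabla w\|_0.$$
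For small $r$, Korn's second inequality then gives
$$c\|\nabla w\|_0^2\le a(w,w)=a(u,w)-a(u-w,w)\le C(r^{1/2}+D)\|\nabla w\|_0.$$
Thus $E(r)\le C_1(E(q^3r)-E(r)+r)$ with $C_1\ge1$, and consequently
$$E(r)+r\le\frac{C_1}{C_1+1}\big(E(q^3r)+q^3r\big).$$

At smaller scales we use that $\nabla u$ is piecewise constant. If $2\kappa r\le R\le h_x$, each triangle meeting $B_r$ has diameter at least $h_x/(2\kappa)$ and covers a fixed fraction of $B_R$. Hence $E(r)\le C(r/R)^2E(R)$. Combining both ranges, we find $\alpha\in(0,1/2]$ such that
$$E(r)+r\le C(r/R)^{2\alpha}(E(R)+R),\qquad r\le R,\tag{3.1}$$
for all sufficiently small conical discs $B_R$.

This proves $E(r)\le Cr^{2\alpha}$ for $x\in Z$. For any other boundary point, the disc of radius $R=c\operatorname{dist}(x,Z)$ is conical. For $r\ge R$ we enclose $B_r$ in a comparable disc centred in $Z$, and for $r<R$ we use (3.1). Interior points are reduced to boundary points in the same way. So $E(r)\le Cr^{2\alpha}$ for all centres, and Morrey's Dirichlet growth theorem completes the proof. □

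In a plane Lipschitz domain, the mean of $w$ over the part of a disc of radius $r\le1/2$ centred in the domain is bounded by $C|\ln r|^{1/2}\|w\|_1$. If $w$ ranges over a set bounded in $H^1$ and $C^{0,\alpha}$, this mean differs from the value at the centre by at most $Cr^\alpha$. Optimizing $r$ gives
$$\|w\|_\infty\le C\omega(\|w\|_1),\qquad\omega(e)=e\sqrt{\ln(2+1/e)}.\tag{3.2}$$

### 3.3. Hinges

From now on we assume $U^\star\ne\emptyset$. By Lemma 3.3, all solutions are continuous on each $\overline\Omega_m$.

**Definition 3.4.** A point $x\in\Gamma_i$, $i\in I_u$, is a *hinge* if $\gamma_iu(x)=0$ for all $u\in U^\star$, although the function $\gamma_iu$ is not the same for all $u\in U^\star$.

The friction problem has no hinge, since $I_u=\emptyset$. In the rest of this subsection let $j=0$. The reaction
$$\Lambda(v)=\ell(v)-a(u,v)$$
does not depend on $u\in U^\star$. As $K$ is a cone, $\Lambda\le0$ on $K$ and $\Lambda=0$ on $U^\star$. Therefore
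$$J(v)-J^\star=\tfrac12a(v-u,v-u)-\Lambda(v).\tag{3.3}$$
If $v\in K$ and $0\le\zeta\le1$ is Lipschitz, then $\zeta v$ and $(1-\zeta)v$ belong to $K$. Hence
$$|\Lambda(\zeta v)|\le J(v)-J^\star.\tag{3.4}$$
Define
$$L_0=\{\rho\in\mathcal R:\ \Lambda(\zeta\rho)=0\text{ for all Lipschitz }\zeta\}.$$
By (3.4), $L\subset L_0$. Since $\ell$ vanishes on $L_0$, we have $U^\star=(u^\circ+L_0)\cap K$.

We call $\Gamma_i$, $i\in I_u$, *pressed* if $\Lambda(v)\ne0$ for some $v\in V$ with $\gamma_lv=0$ for all $l\in I_u\setminus\{i\}$.

**Lemma 3.5.** *If $\Gamma_i$ is pressed, then $\gamma_i\rho$ is constant for all $\rho\in L_0$. In the two-body problem with $\Lambda\ne0$, the space $L_0$ consists of translations of $\Omega_2$.*

*Proof.* Suppose $\gamma_i\rho$ is not constant, and add its zero, if there is one, to $Z$. Let $v\in V$ be smooth, vanish near $Z$, and satisfy $\gamma_lv=0$ for $l\in I_u\setminus\{i\}$. Choose a Lipschitz function $\zeta$ equal to $\gamma_iv/\gamma_i\rho$ on $\Gamma_i$ and to 0 on the other unilateral segments. Then $\pm(v-\zeta\rho)\in K$, so $\Lambda(v)=\Lambda(\zeta\rho)=0$. Lemma 3.2, applied to the subspace in question, shows that $\Gamma_i$ is not pressed.

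If no segment is pressed, then Lemma 3.2 and a partition of unity give $\Lambda=0$. So in the second assertion some segment is pressed. The rotations of $\rho\in L_0$ on the two bodies then agree, and $\rho=0$ on $\Omega_1$. □

**Assumption 3.6.** We have $j=0$, and one of the following holds:

(a) $\gamma_i\rho$ is constant for all $\rho\in L_0$ and $i\in I_u$;

(b) some solution $u$ satisfies $\gamma_iu<0$ throughout every $\Gamma_i$, $i\in I_u$, for which $\gamma_iL_0\ne\{0\}$.

Either alternative excludes hinges. By Lemma 3.5, (a) holds if every body is joined to a clamped one by a chain of pressed segments. In particular it holds for the two-body problem with $\Lambda\ne0$, and hence whenever $\ell$ does not vanish on $\mathcal R$.

## 4. Convergence for problems without hinges

**Theorem 4.1.** *Let the problem of Section 3.1 be solvable and have no hinge. Let $\mathcal P$ be an orthoprojector in $[L_2(\Omega)]^2$ whose range contains $\mathcal R$, and let Assumption 3.1 hold. Then every sequence (2.2) converges in $V$ to a solution. Exact sequences also converge uniformly.*

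*Proof.* We verify Assumption 2.3. Part (i) follows from Lemma 3.2.

*Step 1: a relaxed problem.* Call $i\in I_u\cup I_f$ *moving* if $\gamma_iL\ne\{0\}$.

Let $i\in I_u$ be moving. Since there is no hinge, for each $x\in\Gamma_i$ some solution satisfies $\gamma_iu(x)<0$. The relative interior point $u^\circ$ then has the same property. By continuity,
$$\gamma_iu^\circ\le-c<0\quad\text{on }\Gamma_i.\tag{4.1}$$

Let $i\in I_f$ be moving, and take $\rho\in L$ with $\gamma_i\rho\equiv1$. The function $s\mapsto J(u^\circ+s\rho)$ is constant near 0, so each of its convex summands is affine there. For some $s>0$ we obtain
$$\int_{\Gamma_i}g_i\big(|\gamma_iu^\circ+s|+|\gamma_iu^\circ-s|-2|\gamma_iu^\circ|\big)=0.$$
Hence $|\gamma_iu^\circ|\ge s$ almost everywhere on $\{g_i>0\}$.

Define $\hat K\supset K$ by deleting the moving constraints. Define $\hat J\le J$ by replacing $|\gamma_iv|$ with $\operatorname{sign}(\gamma_iu^\circ)\gamma_iv$ in the moving friction terms. This is again a problem of the type in Section 3.1, and we denote its discrete sets by $\hat K_k$. By the two bounds above, there is $\delta>0$ such that
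$$v\in\hat K,\ \|v-u^\circ\|_\infty\le\delta\quad\Longrightarrow\quad v\in K,\ \hat J(v)=J(v).\tag{4.2}$$

The sets $\hat K$ and $\hat K_k$ are invariant under addition of elements of $L$. So is $\hat J$. Indeed, $\hat J(v+\rho)-\hat J(v)$ is linear in $\rho\in L$ and independent of $v$, and it vanishes for $v=u^\circ$ and small $\rho$.

*Step 2: the relaxed optimal set is $u^\circ+L$.* For bounded $v\in\hat K$, (4.2) applies to $u^\circ+s(v-u^\circ)$ with small $s>0$. Convexity gives $\hat J(v)\ge\hat J(u^\circ)=J^\star$, and Lemma 3.2 extends this to all of $\hat K$. Any other minimizer is $u^\circ+\rho$ with $\rho\in\mathcal R$. By (4.2), $u^\circ+s\rho\in U^\star$ for small $s>0$, so $\rho\in L$.

It follows that
$$v_n\in\hat K,\ \hat J(v_n)\to J^\star\quad\Longrightarrow\quad(I-\mathcal Q)(v_n-u^\circ)\to0\ \text{ in }V.\tag{4.3}$$
Otherwise, invariance and convexity provide a minimizing sequence with $\mathcal Q(v_n-u^\circ)=0$ and $\|v_n-u^\circ\|_1=\epsilon>0$. Since $a(v_n-u^\circ,v_n-u^\circ)\to0$, Assumption 2.1(i) gives a subsequence converging strongly to a minimizer $u^\circ+\rho$. Here $\rho\in L$, $\mathcal Q\rho=0$ and $\rho\ne0$, which is impossible. As $\hat J\le J$, (4.3) proves Assumption 2.3(ii).

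*Step 3: exact flatness.* Let $\|(\mathcal P-\mathcal Q)(z-u^\circ)\|_0^2\le\eta$. The functional
$$\hat\Phi(v)=\hat J(v)+\|(\mathcal P-\mathcal Q)(v-z)\|_0^2$$
is $L$-invariant and strongly convex modulo $L$. Let $\hat u$ be its minimizer on $\hat K_k$ with $\mathcal Q(\hat u-u^\circ)=0$. Comparison with the elements of $K_k$ gives
$$\hat\Phi(\hat u)\le J^\star+\varphi_k(u^\circ)^2+2\eta.$$
By (4.3), $\|\hat u-u^\circ\|_1$ is arbitrarily small if $\eta$ is small and $k$ is large.

Moreover, $\hat u$ minimizes $\hat J-(f,\cdot)_0$ on $\hat K_k$, with $f=2(\mathcal P-\mathcal Q)(z-\hat u)$ bounded in $H$. Lemma 3.3 and (3.2) allow us to fix $\eta$ and $k_0$ so that $\|\hat u-u^\circ\|_\infty\le\delta/2$ for $k\ge k_0$.

If $t\in L$ and $\|t\|_\infty\le\delta/2$, then (4.2) shows that $\hat u+t\in K_k$ and $J(\hat u+t)=\hat J(\hat u+t)$. This point minimizes the smaller functional $\hat\Phi$ on the larger set $\hat K_k$. It therefore minimizes $J+\|(\mathcal P-\mathcal Q)(\cdot-z)\|_0^2$ on $K_k$, which proves Assumption 2.3(iii).

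Theorem 2.4 now gives convergence in $V$. Lemma 3.3 applies to exact iterates with $f=2\mathcal P(u^{k-1}-u^k)$, and (3.2) gives uniform convergence. □

## 5. Rate of convergence

### 5.1. Error estimates

**Lemma 5.1.** *Let Assumption 3.6 hold, and let $v$ range over a subset of $K$ bounded in $H^1$ and $C^{0,\alpha}$. Put $e^2=J(v)-J^\star$. Then there is $u\in U^\star$ with*
$$\|v-u\|_1+\|v-u\|_\infty\le C\omega(e).$$

*Proof.* By (3.3) and Korn's inequality, $v-u^\circ=\rho_1+w_1$ with $\rho_1\in\mathcal R$ and $\|w_1\|_1\le Ce$. Applying (3.4) to $v$ and $u^\circ$, we get $|\Lambda(\zeta\rho_1)|\le C_\zeta e$. Finitely many functions $\zeta$ suffice to define $L_0$. Hence
$$v=u^\circ+\rho+w,\qquad\rho\in L_0,\qquad\|w\|_1\le Ce.$$
Here $\rho$ is bounded, so (3.2) gives $\|w\|_\infty\le C\omega(e)$. Consequently $\gamma_i(u^\circ+\rho)\le C\omega(e)$ for $i\in I_u$.

In case (a), the condition $u^\circ+\rho\in K$ is the finite system $\gamma_i\rho\le-\max\gamma_iu^\circ$, and Hoffman's lemma applies. In case (b), we take a convex combination of $u^\circ+\rho$ with the solution from (b), giving the latter the weight $\min\{1,C\omega(e)\}$. Either way we find a point of $(u^\circ+L_0)\cap K=U^\star$ within $C\omega(e)$ of $u^\circ+\rho$. □

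**Theorem 5.2.** *In the setting of Theorem 4.1 let Assumption 3.6 hold, and let $u^\star=\lim u^k$. There are constants $R,C,c>0$ with the following property. If*
$$\varphi_l(u)\le\varphi\le\tfrac12\qquad\text{for all }l>n\text{ and all }u\in U^\star\text{ with }\|u\|_1\le R,$$
*then for all $k>n$*
$$\|u^k-u^\star\|_1\le C\Big(\varphi|\ln\varphi|+e^{-c\sqrt{k-n}}+\sum_{l>n}\varepsilon_l\Big).\tag{5.1}$$
*The constants depend only on the problem, the constants in Assumption 3.1, and bounds for $\sup_k\|u^k\|_1$ and $\sum_k\varepsilon_k$.*

*Proof.* By Lemma 2.2(i) we may assume that the steps after the $n$-th are exact. These iterates are bounded in $C^{0,\alpha}$ by Lemma 3.3.

Let $d_l=\min_{u\in U^\star}\|\mathcal P(u^l-u)\|_0$, and choose $R$ to bound the solutions at which these minima are attained. By (2.3) and Lemma 5.1,
$$d_l^2+e_l^2\le d_{l-1}^2+\varphi^2,\qquad d_l\le C\omega(e_l)\qquad(l>n).$$
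Put $m=k-n$ and $\delta=\max\{\varphi,e^{-\sqrt m}\}$. Since $\omega(e_l)^2\le C|\ln\delta|(e_l^2+\delta^2)$, we obtain
$$(1+\vartheta)d_l^2\le d_{l-1}^2+2\delta^2,\qquad\vartheta=\frac c{|\ln\delta|}\ge\frac c{\sqrt m}.$$
Iteration gives $d_k^2\le C(1+\vartheta)^{-m}+2\delta^2/\vartheta$, and therefore
$$d_k\le C\big(\omega(\varphi)+e^{-c\sqrt{k-n}}\big).$$
The same bound holds for $e_k\le d_{k-1}+\varphi$. After decreasing $c$,
$$\omega(e_l)\le C\Delta\quad(l\ge k),\qquad\Delta=\varphi|\ln\varphi|+e^{-c\sqrt{k-n}}.$$

It remains to bound the later motion along $U^\star$. Write $u^l=u^\circ+t_l+w_l$ with $t_l=\mathcal Q(u^l-u^\circ)$. Lemma 5.1 gives
$$\|w_l\|_1+\|w_l\|_\infty\le C\Delta\qquad(l\ge k),$$
and provides $\bar t\in U^\star-u^\circ$ with $\|t_k-\bar t\|_0\le C\Delta$.

Put $t=(1-C'\Delta)\bar t$ with $C'$ large; if $C'\Delta>1$, there is nothing to prove. By (4.1), the function
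$$u^\circ+t+w_l=u^l+t-t_l$$
satisfies the moving constraints for all $l\ge k$. It inherits the other constraints from $u^l$. Thus it belongs to $K_l$, and it has the same value of $J$ as $u^l$. Inserting it into (2.4) yields $\|t_l-t\|_0\le\|t_{l-1}-t\|_0$ for $l>k$. Hence
$$\|\lim_lt_l-t_k\|_0\le2\|t_k-t\|_0\le C\Delta,$$
and (5.1) follows. □

**Corollary 5.3.** *In Theorem 5.2 consider the two-body problem with moduli Lipschitz on each body and with a solution in $H^{1+s}$, $1/2<s\le1$. If the steps are exact and $h_k\le1/2$ is non-increasing, then*
$$\|u^k-u^\star\|_1\le C\big(h_n^s|\ln h_n|+e^{-c\sqrt{k-n}}\big),\qquad k>n.$$

*Proof.* Bounded subsets of $U^\star$ are bounded in $H^{1+s}$. By (3.3) and standard interpolation estimates, it suffices to show that $-\Lambda(\Pi_ku)\le Ch_k^{2s}$ on such subsets. We use the argument of Drouet/Hild [5].

Put $\sigma=s-1/2$. By Green's formula, $-\Lambda(\Pi_ku)$ is the integral of $\lambda\,\Pi_ky$ over the contact boundary. Here $\lambda\ge0$ is the pressure, $y=-\gamma_iu\ge0$ is the gap, $\lambda y=0$, and $\lambda,y'\in H^\sigma(\Gamma_i)$.

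Consider a mesh edge of length $h$, with Slobodeckij seminorm $|\cdot|_\sigma$. A function $f$ vanishing on a fraction $\theta$ of the edge satisfies $\|f\|_{L_2}\le\theta^{-1/2}h^\sigma|f|_\sigma$. Let $\theta$ be the fraction on which $y>0$. If $\theta\ge1/2$, then
$$\int\lambda\,\Pi_ky=\int\lambda(\Pi_ky-y)\le Ch^{1+2\sigma}|\lambda|_\sigma|y'|_\sigma.$$
If $0<\theta<1/2$, the same bound follows from
$$\|\lambda\|_{L_1}\le\theta^{-1/2}h^s|\lambda|_\sigma,\qquad\max y\le\|y'\|_{L_1}\le C\theta^{1/2}h^s|y'|_\sigma.$$
For $\theta=0$ the integral vanishes. Summation over the edges completes the proof. □

Thus a number of further steps proportional to $\ln^2h_n$ brings the iteration error below the discretization term.

### 5.2. Optimality of the square root

**Theorem 5.4.** *There are a two-body problem satisfying Assumption 3.6(b) and a starting point with the following properties. On every mesh, $\varphi_k(u)=0$ for all $u\in U^\star$. Nevertheless, for all meshes satisfying Assumption 3.1 and $h_k\le e^{-\sqrt k}$, exact regularization on the kernel gives*
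$$\|u^k-u^\star\|_1\ge e^{-C\sqrt k}\qquad(k\ge1).$$

*Proof.* Let $\Omega_1=(0,1)\times(-1,0)$ be clamped at the bottom. Let $\Omega_2=(0,1)^2$, $A=I$ and $\ell=0$, and let $\mathcal P$ project onto $\mathcal R$. The constraint is $\gamma v=v_2|_{\Omega_1}-v_2|_{\Omega_2}\le0$. Then $U^\star=K\cap\mathcal R\subset K_k$, and lifting $\Omega_2$ shows that (b) holds.

Choose $\bar\rho\in U^\star$ with $\gamma\bar\rho=-2x_1$. Let $B\subset\mathcal R$ be a ball about $\bar\rho$ so small that $\gamma\rho$ has slope at most $-1$ for all $\rho$ in the doubled ball $2B$. Start with $u^0\in B\setminus U^\star$. The point $\rho_k=\mathcal Pu^k$ minimizes $f_k+\|\cdot-\rho_{k-1}\|_0^2$, where
$$f_k(\rho)=\min\{J(v):\ v\in K_k,\ \mathcal Pv=\rho\}.$$
The function $f_k$ is convex and non-negative, and $f_k(\bar\rho)=0$. Therefore $\rho_k\in B$.

For $\rho\in2B$ let $d$ be its $L_2$-distance to $U^\star$, and let $\delta=\max\{\gamma\rho(0),0\}\le Cd$. If $\delta+h_k\le1/2$, put
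$$\chi=\Pi_k\min\Big\{1,\frac{(\ln(1/|x|))^+}{\ln(1/(\delta+h_k))}\Big\}.$$
Otherwise put $\chi=1+x_2$. The function equal to $\rho$ on $\Omega_2$ and to $(0,-\delta\chi)$ on $\Omega_1$ belongs to $K_k$. Computing its energy gives
$$f_k(\rho)\le\frac{Cd^2}{\ln(2+1/(d+h_k))}.$$

Let $d_k$ be the distance of $\rho_k$ to $U^\star$. The vector $2(\rho_{k-1}-\rho_k)$ is a subgradient of $f_k$ at $\rho_k$. It vanishes if $d_k=0$, so $d_k>0$ by induction. Its norm is at most $1/d_k$ times the maximum of $f_k$ on the ball of radius $d_k$ about $\rho_k$. Consequently
$$d_{k-1}\le d_k\Big(1+\frac C{\ln(2+1/(d_k+h_k))}\Big).$$
For each $k$, either $d_k\ge e^{-\sqrt k}$ or $\ln(1/d_k)\le\ln(1/d_{k-1})+C/\sqrt k$. By induction $\ln(1/d_k)\le C\sqrt k$. Finally, $\|u^k-u^\star\|_1\ge d_k$. □

## 6. Problems with a hinge

By a *discrete method* we mean any deterministic procedure which produces a sequence $u^1,u^2,\dots$ in $V$ under one restriction. Before producing $u^k$, it has used the tensor $A$ only through finitely many point values and integrals over triangles. These may be chosen adaptively, and the geometry and loads are known exactly. Exact prox-regularization on any prescribed meshes is a discrete method.

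The next result is in the spirit of Bakushinskii's theorem [2] on regularization without a known error level. Oscillating coefficients were used by Babuška/Osborn [1] to make finite elements converge slowly. Here they prevent convergence altogether.

**Theorem 6.1.** *There is a family of solvable two-body problems with fixed polygons, fixed loads and continuous, uniformly elliptic moduli which has the following property. If a discrete method converges weakly to a solution for every member without a hinge, then its sequence fails to converge weakly for some member with a hinge.*

*Proof.* *Step 1: the family.* Let $\Omega_2=(-1,1)^2$ and
$$\Gamma_1=[-\tfrac12,0]\times\{1\},\quad\Gamma_2=-\Gamma_1,\quad\Gamma_3=\{-1\}\times[0,\tfrac12],\quad\Gamma_4=-\Gamma_3.$$
Let $\Omega_1$ be a polygonal frame which touches the square exactly along these segments and is clamped on an outer side. The constraints are $\gamma_iv=(v|_{\Omega_2}-v|_{\Omega_1})\cdot n_i\le0$, with $n_i$ the outer normal of the square. We take $A=I$ in $\Omega_1$ and
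$$A\varepsilon:\varepsilon=E_1(x_1)\varepsilon_{11}^2+E_2(x_2)\varepsilon_{22}^2+2\varepsilon_{12}^2\quad\text{in }\Omega_2,$$
with continuous functions $E_m:[-1,1]\to[1,3]$. Put
$$p_m=p(E_m)=\frac12\int_{-1}^1\frac{\sin\pi t}{E_m(t)}\,dt,\qquad\rho_0(x)=(-x_2,x_1).$$

We define a displacement $u^E$. On $\overline\Omega_1$ it is a fixed smooth function which vanishes near the clamped side, equals $-\rho_0$ near $\Gamma_1\cup\Gamma_2$, and equals $\rho_0$ near $\Gamma_3\cup\Gamma_4$. On $\Omega_2$,
$$u^E_m(x)=\int_{-1}^{x_m}\frac{\sin\pi t}{E_m(t)}\,dt-p_m,\qquad m=1,2.$$
The stress of $u^E$ does not depend on $E$, and its traction vanishes on the contact segments. So $\ell=a(u^E,\cdot)$ is a fixed admissible load, and $J(v)=\frac12a(v-u^E,v-u^E)+\text{const}$.

Every $v\in V$ has the form $v=u^E+b+\theta\rho_0+w$. Here the rigid motion $b+\theta\rho_0$ acts on $\Omega_2$ only, and $w$ has zero mean and zero mean rotation there. The angle
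$$\theta=\theta(v)=\frac18\int_{\Omega_2}(\partial_1v_2-\partial_2v_1)\,dx$$
is a continuous linear functional independent of $E$. If $\xi\in[0,\frac12]$ denotes the distance from the midpoint of the corresponding side, then
$$\begin{aligned}\gamma_{1,2}v&=p_2\pm b_2-(1+\theta)\xi+\gamma_{1,2}w,\\ \gamma_{3,4}v&=p_1\mp b_1-(1-\theta)\xi+\gamma_{3,4}w.\end{aligned}\tag{6.1}$$
Integrating these expressions shows that $|b|+|\theta|\le C(1+\|w\|_1)$ on $K$. By Korn's inequality every problem of the family is solvable, with solutions bounded uniformly in $E$.

If $p_1=p_2=0$, the solutions are $u^E+\theta\rho_0$ with $|\theta|\le1$. The four midpoints are then hinges.

*Step 2: small changes select opposite angles.* We claim that for each $\tau>0$ there is $\tau'\in(0,\tau]$ such that, for all solutions $u$,
$$\begin{aligned}(p_1,p_2)=(-\tau,\tau')&\ \Longrightarrow\ \theta(u)\ge1,\\(p_1,p_2)=(\tau',-\tau)&\ \Longrightarrow\ \theta(u)\le-1,\end{aligned}\tag{6.2}$$
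and in both cases there is no hinge.

The two cases are analogous, and we treat the first. Decompose a solution $u$ as above. If $\Lambda=0$, then $w=0$, and the first line of (6.1) contradicts the constraints at $\xi=0$. So $\Lambda\ne0$. By Lemma 3.5 the solutions differ only by translations, and there is no hinge.

Adding $(0,-\tau'x_2)$ to $u^E$ on $\Omega_2$ gives an element of $K$. Comparison of energies yields $\|w\|_1\le C\tau'$. By Lemma 3.3 and (3.2), we can choose $\tau'$, independently of $E$, so that $2\|w\|_\infty\le\tau$.

Suppose that $\theta(u)<1$. By (6.1), replacing $\theta$ by 1 and $b_1$ by 0 preserves the constraints, and it does not change $J$. We obtain two solutions with different rotations, a contradiction.

*Step 3: invisible changes.* Let $E:[-1,1]\to[\frac32,\frac52]$ be continuous. Let finitely many points and finitely many functions $\psi_l\in L_\infty(-1,1)$ be given. We claim that for small $|\Delta|$ there is a smooth $\phi$, vanishing at these points, such that
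$$\int\phi\psi_l=0\ \text{ for all }l,\qquad\|\phi\|_\infty\le C|\Delta|^{1/2},\qquad p(E+\phi)=p(E)+\Delta.\tag{6.3}$$
Both $C$ and the admissible range of $\Delta$ are absolute.

Let $\Delta>0$. Choose a smooth $0\le\chi\le1$, supported in $(0,1)$, which vanishes near the given points and equals 1 on at least half of $[\frac14,\frac34]$. We may assume that the $\psi_l$ are linearly independent. They then have a biorthogonal system of smooth functions vanishing at the given points.

Using this system, correct $\chi(t)\sin\nu t$ to a function $\phi_\nu$ orthogonal to all $\psi_l$. By the Riemann–Lebesgue lemma the correction tends to zero uniformly as $\nu\to\infty$. For $0<s\le\frac14$, averaging gives
$$p(E+s\phi_\nu)-p(E)\longrightarrow\frac12\int_0^1\sin\pi t\,\Big(\frac1{\sqrt{E^2-s^2\chi^2}}-\frac1E\Big)dt\ge cs^2.$$
Take $s=(2\Delta/c)^{1/2}$ and $\nu$ large. Then decrease $s$ until the difference equals $\Delta$. For $\Delta<0$, use the interval $(-1,0)$ instead. This proves (6.3).

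*Step 4: divergence.* Let $\tau_n=4^{-n}\tau_0$, with $\tau_n'$ as in Step 2. Starting from $E_1=E_2=2$, we construct moduli $E^{(n)}$ for which $(p_1,p_2)$ equals $(-\tau_n,\tau_n')$ if $n$ is even and $(\tau_n',-\tau_n)$ if $n$ is odd.

The method converges weakly for $E^{(n)}$. By (6.2) there is an index $k_n>k_{n-1}$ at which its output satisfies
$$(-1)^n\theta(u^{k_n})>\tfrac12.\tag{6.4}$$
Up to that index it has used finitely many point values of $E^{(n)}_m$ and finitely many integrals of them against bounded functions. We pass to $E^{(n+1)}$ by (6.3), preserving all these numbers.

The changes have size $O(2^{-n}\tau_0^{1/2})$. For small $\tau_0$, the moduli stay in $[\frac32,\frac52]$ and converge uniformly to continuous moduli with $p_1=p_2=0$. The limit problem has a hinge.

For each $n$, the method receives the same information from the limit problem as from $E^{(n)}$ up to the index $k_n$. Its outputs for the limit problem therefore satisfy (6.4) for all $n$, and they do not converge weakly. □

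## 7. Concluding remarks

For polygonal problems without hinges, the user of prox-regularization needs no information on the solution or on the discretization error. Only the accuracy (2.2) of the auxiliary problems has to be controlled. Theorem 6.1 shows that, once hinges are admitted, some a priori information, such as the regularity bound in [10], is indispensable for every discrete method.

Two features of the setting were essential. The dimension two gave the Hölder estimate for measurable moduli and the logarithm in (3.2), which produces the rate $\exp(-c\sqrt k)$. Straight contact segments made the discrete problems exactly invariant under the relevant rigid motions.

Our results do not cover curved contact boundaries, three-dimensional bodies or regularization in the full $H^1$ norm. In the presence of friction we have proved convergence but no rate. We do not know whether the logarithm in (5.1) can be reduced.
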